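\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Global and Exact Prescribed-Time Generalized Nash Equilibrium Seeking in Monotone Games Over Switching Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents that share constraints may have to reach an equilibrium by a deadline while their links fail and their actuators are limited. We give a distributed controller that reaches an exact variational generalized Nash equilibrium by a prescribed time $T$, from arbitrary initial decisions and estimates, in merely monotone games with nonlinear convex constraints. There are no gain thresholds. The network may be directed and need never be connected at any instant: it suffices that the persistent links form a strongly connected digraph. The total distance traveled by all states has a bound that depends on neither the network nor the deadline. If the network is strongly connected for enough of the time, the agents finish strictly before $T$ and all inputs are bounded. Each agent integrates its part of a common flow on a private clock, and waits whenever its time-stamped estimates become too old. We also show that no controller that is regular on $[0,T)$ can guarantee bounded inputs in monotone games, so the result cannot be obtained by rescaling time in a smooth asymptotic algorithm.
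\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{ompetition} for shared resources in a network is commonly modeled as a generalized Nash equilibrium (GNE) problem~\cite{FK}. The usual target is the variational GNE (v-GNE), at which all agents face the same prices for the shared constraints. In time-critical applications, this point must be found by a deadline, using only messages between neighbors.

Most GNE-seeking methods converge asymptotically. Adaptive gains remove the need for global constants in strongly monotone games~\cite{BG}, and a regularized penalty method covers monotone games~\cite{SH}. Nonlinear shared constraints have recently been treated by primal-dual~\cite{LPAL}, hierarchical~\cite{TLB}, and Tikhonov~\cite{TH} iterations. Settling times have been obtained for games without shared constraints~\cite{PKB} and for aggregative games with equality constraints~\cite{CCQJ}.

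Prescribed-time control meets a deadline through gains that diverge there~\cite{Song}. The closest work to ours is that of Mudrik, Kaminer, Kragelund, and Clark~\cite{MKKC}, who brought this method to games with general cost coupling and shared constraints. Their main result, Theorem~5.1, assumes strong monotonicity, a bounded feasible set, and a fixed undirected graph. It requires an initial Lyapunov value below a threshold $c^*$ and gains above problem-dependent thresholds. Its limit solves a smoothed optimality system and is therefore an approximate v-GNE.

One could relax some of these hypotheses by compressing an asymptotic algorithm into $[0,T)$. This gives no control over the inputs, and we show that in monotone games it necessarily makes them unbounded for some game. We instead bound the length of the closed-loop trajectory and show that the agents cannot all be idle. A diverging gain then forces them to reach the end of the trajectory.

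The contributions are threefold. First, we obtain the conclusions of~\cite[Thm.~5.1]{MKKC} globally and for the exact v-GNE, under mere monotonicity, without gain thresholds or a bounded feasible set. No agent uses second derivatives or another agent's cost function. Second, we require only persistent connectivity, which is also necessary for our controller. For linear averaging, this condition does not even ensure consensus unless uniformity or balance is added~\cite{Moreau,HT}. Third, on sufficiently connected networks, including all those of~\cite{MKKC}, the agents stop before the gain diverges and all inputs are bounded. Table~\ref{tab} summarizes the comparison.

Several ingredients are borrowed. The pinned full-state estimates follow the architecture of~\cite{MKKC}. The underlying flow is the Heavy Anchor of Gadjov and Pavel~\cite{GP} with a growing gain, which makes it a second-order system of the kind studied in~\cite{BCN}. Constraints enter through Rockafellar's augmented Lagrangian~\cite{Rock}, and we use the projection safeguard of~\cite{PP}. The length estimate builds on the geometry of self-contracted curves~\cite{MP,DDDL,DDD}. The waiting rule is a continuous analogue of network synchronizers and partial asynchrony~\cite{Awe,BT}.

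\begin{table*}[t]
\centering
\caption{Comparison with distributed GNE-seeking methods.}
\label{tab}
\footnotesize
\begin{tabular}{lcccc}
\hline
Feature & \cite{SH} & \cite{TLB} & \cite{MKKC} & Theorem~\ref{thm:main}\\
\hline
Pseudo-gradient & Monotone & Strongly monotone & Strongly monotone & Monotone\\
Convergence & Asymptotic & Asymptotic & At $T$, if initially below $c^*$ & By $T$, global\\
Limit & Exact & Exact & Approximate & Exact\\
Graph & Fixed & Fixed, undirected & Fixed, undirected & Directed, persistently connected\\
\hline
\end{tabular}
\end{table*}

Section~\ref{sec:form} states the problem, and Section~\ref{sec:cent} gives the centralized tools. Sections~\ref{sec:arch} and~\ref{sec:anal} present and analyze the controller. Section~\ref{sec:ex} gives examples.

\section{Problem Formulation}
\label{sec:form}

There are $N\ge2$ agents. Agent $i$ chooses $x_i\in\R^{n_i}$, and $x=\col(x_1,\dots,x_N)\in\R^n$. Its problem is
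\begin{equation}
\min_{x_i}\ J_i(x_i,x_{-i})\quad\text{s.t.}\quad Ax=b,\quad g(x)\le0,
\end{equation}
with $A\in\R^{m\times n}$ and $g:\R^n\to\R^p$. The pseudo-gradient is $F=\col(\nabla_{x_1}J_1,\dots,\nabla_{x_N}J_N)$. Norms are Euclidean, $[\cdot]_+$ is the componentwise positive part, and $\phi(u)=\min\{1,[u]_+\}$.

The agents are given a deadline $T$ and a continuous gain $\sigma:[0,T)\to(0,\infty)$. The default choice is
\begin{equation}
\sigma(t)=T/(T-t)^2. \label{eq:sigma}
\end{equation}
The digraph $\mathcal G(t)$ is described by measurable functions $a_{ik}(t)\in\{0,1\}$, where $a_{ik}(t)=1$ if agent $i$ hears agent $k\ne i$ at time $t$, and $a_{ii}=0$. The link $k\to i$ is \emph{persistent} if $\int_0^T\sigma a_{ik}\,dt=\infty$.

\begin{assumption}[Persistent Connectivity]\label{as:net}
The persistent links form a strongly connected digraph on the $N$ agents.
\end{assumption}

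\begin{assumption}[Monotonicity]\label{as:mon}
$\ip{F(x)-F(x')}{x-x'}\ge0$ for all $x,x'\in\R^n$.
\end{assumption}

\begin{assumption}[Regularity]\label{as:reg}
Each $g_j$ is convex and differentiable, and $F$ and $\nabla g$ are locally Lipschitz.
\end{assumption}

\begin{assumption}[Solvability]\label{as:kkt}
The Karush--Kuhn--Tucker (KKT) system
\begin{equation}\label{eq:kkt}
\begin{gathered}
F(x)+\nabla g(x)^\top\lambda+A^\top\mu=0,\qquad Ax=b,\\
g(x)\le0,\qquad\lambda\ge0,\qquad\lambda^\top g(x)=0
\end{gathered}
\end{equation}
has a solution.
\end{assumption}

The $x$-component of any solution of~\eqref{eq:kkt} is a v-GNE, and hence a GNE~\cite{FK}. Neither it nor the multipliers need be unique. With the gain~\eqref{eq:sigma}, the assumptions of~\cite{MKKC} imply all four of ours, since strong monotonicity and Slater's condition yield a KKT point.

\section{Centralized GNE Seeking}
\label{sec:cent}

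This section describes the flow that the network will emulate, and explains why a smooth rescaling of time cannot give bounded inputs.

\subsection{An Exact Monotone Stationarity Mapping}

Let $z=\col(x,\lambda,\mu)\in\R^d$, where $d=n+p+m$. Put $\tilde\lambda=[\lambda+g(x)]_+$ and
\begin{equation}
S(z)=\begin{bmatrix}F(x)+\nabla g(x)^\top\tilde\lambda+A^\top\mu\\ \lambda-\tilde\lambda\\ b-Ax\end{bmatrix}.
\end{equation}
The following properties are standard for augmented Lagrangians.

\begin{lemma}\label{lem:S}
Under Assumptions~\ref{as:mon} and~\ref{as:reg}, $S$ is locally Lipschitz and monotone on $\R^d$, and its zeros are the solutions of~\eqref{eq:kkt}.
\end{lemma}
\begin{proof}
Local Lipschitz continuity is clear, and $\lambda=\tilde\lambda$ is equivalent to the second line of~\eqref{eq:kkt}. Let $\Delta$ denote differences between two points. Convexity of $g$ and $\tilde\lambda\ge0$ give $\ip{\Delta(\nabla g^\top\tilde\lambda)}{\Delta x}\ge\ip{\Delta\tilde\lambda}{\Delta g}$. Firm nonexpansiveness of $[\cdot]_+$ gives $\ip{\Delta\tilde\lambda}{\Delta\lambda+\Delta g}\ge\|\Delta\tilde\lambda\|^2$. The terms in $A$ cancel, so
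\[
\ip{\Delta S}{\Delta z}\ge\ip{\Delta F}{\Delta x}+\|\Delta\lambda-\Delta\tilde\lambda\|^2\ge0.\qedhere
\]
\end{proof}

\subsection{Trajectory Length Under Perturbations}

Primes denote derivatives in a virtual time $s$. With an anchor $w\in\R^d$, consider
\begin{equation}\label{eq:flow}
z'=2(w-z)-e^sS(z)+\eta,\qquad w'=2(z-w).
\end{equation}
The perturbation $\eta$ will account for estimation errors and clock mismatch.

\begin{proposition}\label{prop:len}
Let Assumptions~\ref{as:mon}--\ref{as:kkt} hold. Let $(z,w)$ be locally Lipschitz and satisfy~\eqref{eq:flow} a.e.\ on $[s_0,\infty)$, where $s_0\ge0$ and $\|\eta(s)\|\le Pe^{-2s}$ with $P>0$. Then $z(s)$ converges to a zero of $S$. Moreover, there is a nondecreasing function $\Psi$ with $\|z'(s)\|\le e^{-s}\Psi(s)$ a.e.\ and
\[
\int_{s_0}^\infty\bigl(e^{-s}\Psi(s)+\|w'(s)\|\bigr)\,ds\le K,
\]
where $K<\infty$ depends only on $S$, $s_0$, $P$, and a bound on $(z(s_0),w(s_0))$.
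\end{proposition}
The proof is in Appendix~\ref{app:len}. The monotone majorant $\Psi$ will let us pass from the length of $z$ to the lengths of its estimates.

\subsection{An Obstruction for Regular Controllers}

Let $\mathcal F_0$ consist of the $f\in C^\infty(\R)$ with $0\le f'\le1$ that vanish on a nondegenerate subinterval of $[-1,1]$. Let $\mathcal F$ be its closure under locally uniform convergence of all derivatives. To $f\in\mathcal F$ associate the game with scalar decisions
\[
J_1=\int_0^{x_1}f,\qquad J_i=\tfrac12x_i^2\ \ (i\ge2),\qquad\|x\|^2\le4.
\]
It satisfies Assumptions~\ref{as:mon}--\ref{as:kkt}. Its v-GNEs minimize $\sum_iJ_i$ on the ball. Since $f$ has a zero in $[-1,1]$, they satisfy $f(x_1)=0$.

Fix a controller and its initial state, and let $x^f$ be the resulting decision trajectory. Call the controller \emph{regular} if $x^f$ exists on $[0,T)$ and $f\mapsto x^f(t)$ is continuous on $\mathcal F$ for every $t<T$. By continuous dependence, this holds for locally Lipschitz closed loops built from finitely many derivatives of the data, with gains continuous on $[0,T)$, whenever their solutions exist on $[0,T)$. The design of~\cite{MKKC} is of this type, as are time-rescaled smooth asymptotic algorithms, including adaptive and centralized ones.

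\begin{proposition}\label{prop:no}
Suppose that a regular controller drives $x^f(t)$ to a v-GNE as $t\to T^-$ for every $f\in\mathcal F$. Then, for a dense set of $f$, the function $x_1^f$ is not Lipschitz on $[0,T)$, so the input $\dot x_1^f$ is unbounded.
\end{proposition}
The proof is in Appendix~\ref{app:no}. Our controller avoids this obstruction because it can halt at a state-dependent time before $T$.

\section{Distributed Control Architecture}
\label{sec:arch}

Assign each scalar multiplier to one agent, in any way. After reordering, $z=\col(z_1,\dots,z_N)$, where $z_i$ contains $x_i$ and the multipliers assigned to agent $i$. The corresponding block $S_i$ of $S$ involves only $\nabla_{x_i}J_i$ and the shared constraints.

Agent $i$ stores an anchor $w_i$ and an estimate $y_i=\col(y_{i1},\dots,y_{iN})$ of $z$, with $y_{ii}=z_i$. Each block $y_{ij}$ carries a scalar \emph{stamp} $\epsilon_{ij}>0$, which is smaller for fresher information. The stamp $\epsilon_{ii}$ is the agent's private clock. We write
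\[
Y_{ij}=\col(y_{ij},\epsilon_{ij}),\qquad\theta_{ij}=\epsilon_{ij}^{-5},\qquad s_i=-\ln\epsilon_{ii}.
\]
The stamps start at $\epsilon_{ii}(0)=1$ and $\epsilon_{ij}(0)=2$ for $j\ne i$. All $y_{ij}(0)$ and $w_i(0)$ are arbitrary, and $R\ge1$ denotes a bound on their norms. The agents need not know $R$. Agent $i$ transmits $Y_{i1},\dots,Y_{iN}$.

\subsection{Time-Stamped Distributed Observer}

An estimate pursues those neighboring estimates that are sufficiently fresher. For $j\ne i$,
\begin{equation}\label{eq:obs}
\begin{aligned}
\dot Y_{ij}&=\sigma(t)\sum_{k}c_{ijk}\frac{Y_{kj}-Y_{ij}}{\|Y_{kj}-Y_{ij}\|},\\
c_{ijk}&=a_{ik}(t)\,\phi(\theta_{kj}-\theta_{ij}-1),
\end{aligned}
\end{equation}
where terms with $c_{ijk}=0$ are omitted.

\subsection{Gated Optimization Feedback}

An agent advances only while none of its estimates is too old:
\begin{equation}\label{eq:opt}
\begin{aligned}
\col(\dot z_i,\dot w_i,\dot\epsilon_{ii})&=\sigma(t)\,\gamma_i\,h_i/\|h_i\|,\\
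\gamma_i&=\phi\bigl(2N+\min\nolimits_j\theta_{ij}-\theta_{ii}\bigr),
\end{aligned}
\end{equation}
where
\begin{equation}
h_i=\begin{bmatrix}\Pi_i\bigl[2(w_i-z_i)-S_i(y_i)/\epsilon_{ii}\bigr]\\ 2(z_i-w_i)\\ -\epsilon_{ii}\end{bmatrix}.
\end{equation}
The normalization in~\eqref{eq:opt} is local. It slows an agent's clock together with its state, and the gates make the others wait for it.

The operator $\Pi_i$ prevents escape during the transient:
\begin{equation}\label{eq:proj}
\Pi_i[u]=u-\phi\bigl(\|z_i\|-r(s_i)\bigr)\,[\ip{z_i}{u}]_+\,z_i/\|z_i\|^2,
\end{equation}
with $\Pi_i[u]=u$ when $\|z_i\|\le r(s_i)$. To specify $r$, let $\mathcal B(\varrho)=\{z:\max_j\|z_j\|\le\varrho\}$. Let $L(\varrho)$ be the larger of $\max_{\mathcal B(\varrho)}\|S\|$ and the Lipschitz constant of $S$ on $\mathcal B(\varrho)$. A locally Lipschitz, nondecreasing, unbounded function $r:[0,\infty)\to[1,\infty)$ is \emph{admissible} if
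\begin{equation}\label{eq:adm}
r(s)+L(r(s)+1)=O(e^s)\quad\text{as }s\to\infty.
\end{equation}

\begin{remark}[Choice of $r$]\label{rem:r}
Every game has an admissible $r$. Choose $0<\tau_1<\tau_2<\cdots$ with $e^{\tau_k}\ge k+1+L(k+2)$, and interpolate $r(0)=1$, $r(\tau_k)=k$ linearly. Condition~\eqref{eq:adm} concerns only the order of growth of $S$ at infinity. The single choice $r(s)=\ln(e+s)$ works whenever $L(\varrho)=O(\exp(e^{\varrho/2}))$, which includes all data of polynomial or exponential growth.
\end{remark}

\subsection{Closed-Loop Invariants}

While the stamps are positive, \eqref{eq:obs}--\eqref{eq:proj} is locally Lipschitz in the state and measurable in time. It has a unique Carath\'eodory solution on a maximal interval $[0,T^*)$, with $T^*\le T$. All stamps are nonincreasing. An agent halts when its own stamp reaches zero.

The following three lemmas make no assumption on $\mathcal G(t)$. Put $\kappa=(1+128N)^{1/5}>2$.

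\begin{lemma}[Synchronization]\label{lem:sync}
For $t<T^*$:
\begin{enumerate}
\item[(i)] $Y_{ij}(t)$ lies in the closed convex hull of $\{Y_{kj}(0)\}_k\cup\{Y_{jj}(\tau):\tau\le t\}$. In particular, $\epsilon_{ij}(t)\ge\epsilon_{jj}(t)$.
\item[(ii)] Any two stamps $\underline\epsilon\le\overline\epsilon$ at time $t$ satisfy
\[
\overline\epsilon\le\kappa\underline\epsilon,\qquad\overline\epsilon-\underline\epsilon\le\tfrac45N\kappa^6\underline\epsilon^6.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let a linear functional $\psi$ be at most $\beta$ on the hull. At almost every $\tau\le t$ where $\max_i\psi(Y_{ij}(\tau))>\beta$, this maximum has the derivative of a maximizing index $i\ne j$. That derivative is nonpositive by~\eqref{eq:obs}, so the maximum never exceeds $\beta$.

(ii) The quantity $\theta_{ii}-\min_j\theta_{ij}$ starts below $2N$. It cannot increase while it is at least $2N$, because then $\gamma_i=0$. Together with (i), this gives
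\[
\theta_{kl}\le\theta_{ll}\le\theta_{li}+2N\le\theta_{ii}+2N\le\theta_{ij}+4N
\]
for all indices. Since every $\theta_{ij}\ge1/32$, the first bound follows. The second follows from $|d\epsilon/d\theta|=\epsilon^6/5$.
\end{proof}

A \emph{slope bound} is a nonincreasing function $\Phi:(0,1]\to[2R,\infty)$ such that, for all $j$ and $\tau\le t<T^*$,
\begin{equation}\label{eq:slope}
\|z_j(t)-z_j(\tau)\|\le\Phi(\epsilon_{jj}(t))\bigl(\epsilon_{jj}(\tau)-\epsilon_{jj}(t)\bigr).
\end{equation}

\begin{lemma}[Observer Error and Effort]\label{lem:obs}
If $\Phi$ is a slope bound, then for $j\ne i$ and $t<T^*$,
\begin{align}
\|y_{ij}-z_j\|&\le\Phi(\epsilon_{jj})(\epsilon_{ij}-\epsilon_{jj}),\label{eq:err}\\
\int_0^t\sigma\sum_kc_{ijk}\,d\tau&\le9N\kappa^7\int_{\epsilon_{ij}(t)/\kappa}^1\Phi(\epsilon)\,d\epsilon.\label{eq:eff}
\end{align}
\end{lemma}
\begin{proof}
Fix $t$. The set
\[
\{(y,\epsilon):\|y-z_j(t)\|\le\Phi(\epsilon_{jj}(t))(\epsilon-\epsilon_{jj}(t))\}
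\]
is closed and convex. By~\eqref{eq:slope}, it contains $Y_{jj}(\tau)$ for $\tau\le t$. It also contains $Y_{kj}(0)$ for $k\ne j$, since $\|y_{kj}(0)-z_j(0)\|\le2R$ and $\epsilon_{kj}(0)-\epsilon_{jj}(0)=1$. Lemma~\ref{lem:sync}(i) gives~\eqref{eq:err}.

If $c_{ijk}>0$, then $\theta_{jj}\ge\theta_{kj}>\theta_{ij}+1$, so $\epsilon_{ij}-\epsilon_{kj}\ge\epsilon_{jj}^6/5$. By~\eqref{eq:err} and Lemma~\ref{lem:sync}(ii),
\begin{align*}
\|y_{kj}-y_{ij}\|&\le2\Phi(\epsilon_{jj})(\epsilon_{ij}-\epsilon_{jj})\\
&\le8N\kappa^6\,\Phi(\epsilon_{ij}/\kappa)(\epsilon_{ij}-\epsilon_{kj}).
\end{align*}
The same bound holds for $\|Y_{kj}-Y_{ij}\|$ with $9$ in place of $8$. The stamp component of~\eqref{eq:obs} now yields
\[
\sigma\sum_kc_{ijk}\le-9N\kappa^6\,\Phi(\epsilon_{ij}/\kappa)\,\dot\epsilon_{ij},
\]
which integrates to~\eqref{eq:eff}.
\end{proof}

\begin{lemma}[No Deadlock]\label{lem:dead}
For any array $(\theta_{ij})$ and any strongly connected digraph on the agents, either $\gamma_i=1$ for some $i$, or there are a link $k\to i$ and an index $j\ne i$ with $\theta_{kj}\ge\theta_{ij}+2$.
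\end{lemma}
\begin{proof}
Suppose there is no such link, and let $i$ minimize $\theta_{ii}$. For each $j$, following a shortest path from $j$ to $i$ gives $\theta_{ij}\ge\theta_{jj}-2(N-1)\ge\theta_{ii}-2N+2$. Hence $\gamma_i=1$.
\end{proof}

\section{Distributed Convergence Analysis}
\label{sec:anal}

\subsection{Main Convergence Result}

Let $\mathcal C\subseteq[0,T)$ be the possibly empty set of times at which $\mathcal G(t)$ is strongly connected.

\begin{theorem}[Global and Exact Prescribed-Time Convergence]\label{thm:main}
Let Assumptions~\ref{as:mon}--\ref{as:kkt} hold, let $r$ be admissible, and let $R\ge1$. There is $\ell<\infty$, depending only on the game, $r$, and $R$, with the following property. Take any deadline, gain, and network satisfying Assumption~\ref{as:net}, and any initial condition bounded by $R$. Then under~\eqref{eq:obs}--\eqref{eq:proj} all stamps tend to zero at the same time $T^*\le T$, and there is a solution $z^*$ of~\eqref{eq:kkt} such that:
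\begin{enumerate}
\item Optimality: $z(t)\to z^*$ as $t\to T^*$.
\item Consensus and dual agreement: $y_i(t)\to z^*$ for all $i$.
\item Finite effort: the trajectory of the full closed-loop state has length at most $\ell$. In particular, all states are bounded.
\item Bounded inputs: $\int_{\mathcal C\cap[0,T^*)}\sigma\,dt\le\ell$. Hence, if $\int_{\mathcal C}\sigma\,dt>\ell$, then $T^*<T$ and the velocities of all states are bounded.
\end{enumerate}
In particular, for the gain~\eqref{eq:sigma} and a network that is strongly connected at almost every time,
\begin{equation}\label{eq:final}
T^*\le\frac{\ell}{1+\ell}\,T,\qquad\|\dot x_i(t)\|\le\sigma(t)\le\frac{(1+\ell)^2}{T}
\end{equation}
on $[0,T^*)$.
\end{theorem}

The agents therefore halt simultaneously and hold an exact v-GNE on $[T^*,T]$. The order $1/T$ in~\eqref{eq:final} is optimal, since the initial distance to the equilibria must be covered within time $T$.

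\subsection{Proof of Theorem~\ref{thm:main}}

We first use a crude slope bound to show that the clocks run out. We then compare the agents at equal clock readings, which produces a solution of~\eqref{eq:flow} and an integrable slope bound.

Fix a zero $z^\circ$ of $S$, and enlarge $R$ so that $\|z^\circ\|\le R$. The letter $C$ denotes constants that depend only on the game, $r$, and $R$. Define the activity
\[
\mathcal A(t)=\sum_i\gamma_i+\sum_{i\ne j}\sum_kc_{ijk}.
\]
The speed of the full state is at most $\sigma\mathcal A$.

\subsubsection*{Step 1: A Crude Slope Bound}

Put $\bar r(s)=\max\{R,r(s)+1\}$. By~\eqref{eq:proj}, $\|z_i\|$ cannot increase while it exceeds $r(s_i)+1$, and $w_i$ moves toward $z_i$. Hence $\|z_i\|,\|w_i\|\le\bar r(s_i)$. Lemma~\ref{lem:sync} gives $\|y_{ij}\|\le\bar r(s_j)$ and $s_j\le s_i+\ln\kappa$. With~\eqref{eq:adm}, we obtain
\begin{equation}\label{eq:box}
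y_i\in\mathcal B(\bar r(s_i+\ln\kappa)),\qquad L(\bar r(s+\ln\kappa))\le Ce^s,
\end{equation}
as well as $\bar r(s)\le Ce^s$. Since $\|\Pi_i[u]\|\le\|u\|$, it follows that $\|h_i\|\le C\epsilon_{ii}^{-2}$. By~\eqref{eq:opt},
\begin{equation}\label{eq:crude}
\|\dot z_i\|\le\sigma\gamma_i=\|h_i\|\,|\dot\epsilon_{ii}|/\epsilon_{ii}\le C\epsilon_{ii}^{-3}|\dot\epsilon_{ii}|.
\end{equation}
Thus $\Phi_0(\epsilon)=C\epsilon^{-3}$ is a slope bound.

\subsubsection*{Step 2: The Clocks Run Out}

By Lemma~\ref{lem:sync}(ii), either all stamps tend to zero as $t\to T^*$, or all have positive limits. Suppose the latter. By Step~1, the state stays in a compact set on which the stamps are positive, so $T^*=T$. By~\eqref{eq:crude} and~\eqref{eq:eff} with $\Phi_0$, we have $\int_0^T\sigma\mathcal A<\infty$.

Apply Lemma~\ref{lem:dead} to the limits of the $\theta_{ij}$ and to the digraph of persistent links. For all $t$ near $T$, either $\gamma_i\ge\frac12$ for a fixed $i$, or $c_{ijk}\ge\frac12a_{ik}$ for a fixed persistent link $k\to i$ and a fixed $j\ne i$. Assumption~\ref{as:net} implies $\int_0^T\sigma=\infty$, so both cases give $\int_0^T\sigma\mathcal A=\infty$, a contradiction. Hence all stamps tend to zero, and each $s_i$ maps $[0,T^*)$ onto $[0,\infty)$.

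\subsubsection*{Step 3: The Synchronized Trajectory}

For $s\ge0$, define
\begin{gather*}
t_i(s)=\min\{t:s_i(t)=s\},\\
\zeta_i(s)=z_i(t_i(s)),\qquad\omega_i(s)=w_i(t_i(s)).
\end{gather*}
The right side of the differential equation in~\eqref{eq:opt} equals $\dot s_ih_i$. Thus $z_i$ and $w_i$ are constant whenever $s_i$ is, and $z_i(t)=\zeta_i(s_i(t))$. Also, $t_i(s_i(t))=t$ wherever $\dot s_i(t)>0$. The substitution $s=s_i(t)$ shows that $\zeta_i$ and $\omega_i$ are locally Lipschitz and satisfy, a.e.,
\begin{equation}\label{eq:virt}
\begin{aligned}
\zeta_i'&=\Pi_i\bigl[2(\omega_i-\zeta_i)-e^sS_i(\zeta)+\eta_i\bigr],\\
\omega_i'&=2(\zeta_i-\omega_i),
\end{aligned}
\end{equation}
where $\eta_i(s)=e^s\bigl(S_i(\zeta(s))-S_i(y_i(t_i(s)))\bigr)$.

Let $t=t_i(s)$. The vectors $z_j(t)$ and $\zeta_j(s)$ are the values of $z_j$ when its own stamp equals $\epsilon_{jj}(t)$ and $\epsilon_{ii}(t)=e^{-s}$, respectively. Apply~\eqref{eq:err} and~\eqref{eq:slope} with $\Phi_0$, together with Lemma~\ref{lem:sync}(ii), to get
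\begin{equation}\label{eq:small}
\begin{aligned}
\|y_{ij}(t)-\zeta_j(s)\|&\le\|y_{ij}(t)-z_j(t)\|+\|z_j(t)-\zeta_j(s)\|\\
&\le Ce^{-3s}.
\end{aligned}
\end{equation}
Both $y_i(t)$ and $\zeta(s)$ lie in $\mathcal B(\bar r(s+\ln\kappa))$. By~\eqref{eq:box}, $\|\eta(s)\|\le Ce^{-s}$.

\subsubsection*{Step 4: Confinement and Convergence}

Choose $s_a$ with $r(s_a)\ge R$. For $s\ge s_a$, the operator $\Pi_i$ subtracts a nonnegative multiple of $\zeta_i$, and does so only if $\|\zeta_i\|>\|z_i^\circ\|$. Hence $\ip{\zeta_i-z_i^\circ}{\Pi_i[u]}\le\ip{\zeta_i-z_i^\circ}{u}$. Let $D^2=\|\zeta-z^\circ\|^2+\|\omega-z^\circ\|^2$. By~\eqref{eq:virt} and monotonicity,
\[
\tfrac12(D^2)'\le-2\|\omega-\zeta\|^2+\|\eta\|D.
\]
Since $\int_0^\infty\|\eta\|\le C$, and Step~1 covers $[0,s_a]$, we get $\|\zeta\|,\|\omega\|\le C$ on $[0,\infty)$.

Choose $s_b$ so that $r(s_b)$ exceeds this bound. Then every $\Pi_i$ is the identity for $s\ge s_b$. By~\eqref{eq:small}, the points $y_i(t_i(s))$ also lie in a fixed ball. As $S$ is Lipschitz there, the perturbation bound improves to $\|\eta(s)\|\le Ce^{-2s}$.

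Proposition~\ref{prop:len} now applies on $[s_b,\infty)$, with $K\le C$, and $\zeta(s)$ tends to a zero $z^*$ of $S$. Since $z_i(t)=\zeta_i(s_i(t))$, Lemma~\ref{lem:S} gives item~1. By~\eqref{eq:err} and Lemma~\ref{lem:sync}(ii), $\|y_{ij}-z_j\|\le C\epsilon_{jj}^3$, which gives item~2.

\subsubsection*{Step 5: Total Effort and Halting Time}

Take $\Psi$ from Proposition~\ref{prop:len}. As a function of $\epsilon=e^{-s}$, the block $\zeta_j$ has slope $e^s\|\zeta_j'\|$. This is at most $C$ for $s\le s_b$, and at most $\Psi(s)$ afterwards. Therefore
\[
\Phi_1(\epsilon)=C+\Psi(\max\{s_b,-\ln\epsilon\})
\]
is a slope bound. Monotonicity of $\Psi$ gives $\Psi(s_b)\le e^{s_b}K$, so $\int_0^1\Phi_1\le C$. By~\eqref{eq:eff}, $\int_0^{T^*}\sigma\sum_kc_{ijk}\le C$. Moreover, $\int_0^{T^*}\sigma\gamma_i$ is the length of $(z_i,w_i,\epsilon_{ii})$, which is at most
\[
1+\int_0^\infty(\|\zeta_i'\|+\|\omega_i'\|)\,ds\le C.
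\]
Summing these bounds defines $\ell$ with
\[
\int_0^{T^*}\sigma\mathcal A\,dt\le\ell.
\]
This proves item~3. For $t\in\mathcal C$, Lemma~\ref{lem:dead} applied to $\mathcal G(t)$ gives $\mathcal A(t)\ge1$, which proves the inequality in item~4. If $T^*<T$, then $\sigma$ is bounded on $[0,T^*]$, and so is $\sigma\mathcal A$. Finally, the gain~\eqref{eq:sigma} has $\int_0^{t}\sigma=t/(T-t)$, which yields~\eqref{eq:final}.\hfill$\blacksquare$

\begin{remark}[Necessity of Persistent Connectivity]
Suppose Assumption~\ref{as:net} fails. Then some nonempty proper set $I$ of agents has
\[
M=\sum_{i\in I,\,k\notin I}\int_0^T\sigma a_{ik}\,dt<\infty.
\]
Fix $j\notin I$ and a coordinate of $x_j$. By~\eqref{eq:obs}, the smallest estimate of this coordinate within $I$ can decrease only through links entering $I$, and hence by at most $M$. If the set of v-GNEs is bounded, item~2 fails for large initial estimates. For such games, Assumption~\ref{as:net} is thus necessary and sufficient for global convergence of this controller.
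\end{remark}

\begin{remark}[Hard Speed Limits]
The proof of items~1--4 also applies with $T=\infty$ and a constant gain $\sigma$. On any network that is always strongly connected, agents with speed limit $\sigma$ then reach an exact v-GNE by time $\ell/\sigma$.
\end{remark}

\section{Examples}
\label{sec:ex}

These examples are consequences of Theorem~\ref{thm:main}; we report no simulations. Both use the gain~\eqref{eq:sigma} and $r(s)=\ln(e+s)$.

\subsection{Cournot Competition and Sensor Coverage}

The two games studied in~\cite{MKKC} have quadratic costs, affine or quadratic constraints, and a fixed tree as the network. For the sensor game, the guarantee given there depends on an initial threshold that is not computed. By Remark~\ref{rem:r}, our theorem applies to both games for every choice of initial decisions and estimates. The exact v-GNE is reached before $T$, with the input bound~\eqref{eq:final}.

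\subsection{A Zero-Sum Game With One Active Link}

Let $J_i=x_i(\sum_jM_{ij}x_j+c_i)$ with $M^\top=-M$, subject to $\|x\|^2\le1$. The pseudo-gradient is monotone but not strictly monotone. A KKT point exists by compactness and Slater's condition. Activate the links of a directed cycle one at a time, in cyclic order, switching at the times $T(1-2^{-k})$. The network is never strongly connected, but every link of the cycle is persistent. Items~1--3 hold, so an exact v-GNE is reached by $T$ along a path of finite length.

\section{Conclusions}

Exact prescribed-time GNE seeking is possible globally in monotone games over persistently connected digraphs. The time stamps confine the effect of the network to delay and to a perturbation with a uniform bound. The total effort is therefore bounded independently of the network, and sufficient connectivity makes the agents finish early with bounded inputs.

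Some limitations remain. The constant $\ell$ from our proof grows at least exponentially with the dimension. When the agents finish only at $T$, we prove that the inputs are integrable, but not that they are bounded. The feedback becomes arbitrarily sensitive as the stamps vanish, and we have not analyzed noise or sampling. As in~\cite{MKKC}, each agent estimates the full decision vector.

\appendices

\section{Proof of Proposition~\ref{prop:len}}
\label{app:len}

We need a length bound for sequences that are self-contracted up to additive errors. After a pruning step, the argument follows the treatment of $\lambda$-curves in~\cite{DDD}.

\begin{lemma}\label{lem:geo}
There is a constant $C_d$, depending only on $d$, with the following property. Let $\xi_0,\dots,\xi_k\in\R^d$ lie in a ball of radius $B$, and put $\Delta_{ij}=\|\xi_i-\xi_j\|$. If $e_0,\dots,e_k\ge0$ and
\begin{equation}\label{eq:sc}
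\Delta_{jl}\le\Delta_{il}+e_i+e_j\qquad(i<j<l),
\end{equation}
then $\sum_i\Delta_{i,i+1}\le C_d(B+\sum_ie_i)$.
\end{lemma}
\begin{proof}
Put $\delta=1/(2d+2)$ and $\Lambda=2+4/\delta$. As long as some consecutive pair has $\Delta_{i,i+1}\le\Lambda\max\{e_i,e_{i+1}\}$, delete a member with the larger error and relabel. Each deletion shortens the polygon by at most $2\Lambda$ times the deleted error, and preserves~\eqref{eq:sc}. It remains to bound the length by a multiple of $B$ when $\Delta_{i,i+1}>\Lambda\max\{e_i,e_{i+1}\}$ for all $i$.

For $j\ge i+2$, apply~\eqref{eq:sc} to $(i,i+1,j)$ and to $(i,j-1,j)$:
\begin{align*}
\Lambda\max\{e_i,e_{i+1}\}&<\Delta_{i,i+1}\le2\Delta_{ij}+e_i+e_{i+1},\\
\Lambda\max\{e_{j-1},e_j\}&<\Delta_{j-1,j}\le\Delta_{ij}+e_i+e_{j-1}.
\end{align*}
The first line gives $e_i<\delta\Delta_{ij}/2$, and the second then gives $e_j<\delta\Delta_{ij}/2$. Both bounds also hold for $j=i+1$. Thus the points are distinct and
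\[
\Delta_{jl}\le\Delta_{il}+\delta\Delta_{ij}\qquad(i<j<l).
\]
By the triangle inequality, $\Delta_{i,i+1}\le3\Delta_{il}$ for all $l>i$. By the law of cosines, for fixed $i<k$ the unit vectors $(\xi_j-\xi_i)/\Delta_{ij}$, $j>i$, have pairwise inner products at least $-\delta$.

Let $\chi$ be the point of least norm in their convex hull. By Carath\'eodory's theorem, it is a convex combination of at most $d+1$ of them, so $\|\chi\|^2\ge1/(d+1)-\delta=\delta$. By minimality, each of these unit vectors has inner product at least $\sqrt\delta$ with $\chi/\|\chi\|$. Fix a finite $(\sqrt\delta/2)$-net $\mathcal N$ of the unit sphere. Each $i<k$ then has a label $\chi_i\in\mathcal N$ with
\[
\ip{\chi_i}{\xi_j-\xi_i}\ge\tfrac12\sqrt\delta\,\Delta_{ij}\ge\tfrac16\sqrt\delta\,\Delta_{i,i+1}\qquad(j>i).
\]
Sum over the indices with a given label, taking $j$ to be the next such index, or $k$ for the last one. The left side telescopes to at most $2B$. The length is therefore at most $12|\mathcal N|B/\sqrt\delta$.
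\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:len}]
Write $q=w-z$, $v=e^sS(z)$, $u=2q-v$, and $\beta=Pe^{-2s}$. Then $z'=u+\eta$ and $w'=-2q$. Put
\[
U=(\|u\|^2+\beta^2)^{1/2},\qquad\nu=\|q\|+\|v\|+\beta,
\]
and $Q(s)=\int_{s_0}^s\|q\|$.

\emph{Distance estimate.} For any $\xi\in\R^d$, let $D_\xi^2=\|z-\xi\|^2+\|w-\xi\|^2$. Monotonicity gives
\[
\tfrac12(D_\xi^2)'\le-2\|q\|^2+(e^s\|S(\xi)\|+\beta)D_\xi.
\]
Consequently, for $s_0\le s\le\bar s$,
\begin{multline}\label{eq:dist}
\Bigl(D_\xi(\bar s)^2+4\int_s^{\bar s}\|q\|^2\Bigr)^{1/2}\\
\le D_\xi(s)+e^{\bar s}\|S(\xi)\|+\beta(s).
\end{multline}
Take $\xi=z^\circ$, a fixed zero of $S$, and set $B=D_{z^\circ}(s_0)+P$. Then $\|z-z^\circ\|\le B$ and $\int_{s_0}^\infty\|q\|^2\le B^2/4$. Let $L_0$ be a Lipschitz constant of $S$ on this ball.

\emph{Speed estimate.} Almost everywhere,
\[
u'=-u-6q-2\eta-e^s(S\circ z)'.
\]
Also $\ip{(S\circ z)'}{z'}\ge0$ and $\|(S\circ z)'\|\le L_0\|z'\|\le2L_0U$. Since $u=z'-\eta$, we get $-\ip{(S\circ z)'}{u}\le2L_0U\beta$. Using $UU'=\ip{u}{u'}-2\beta^2$, we obtain
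\begin{equation}\label{eq:speed}
U'\le-U+\rho,\qquad\rho=6\|q\|+2P(1+L_0)e^{-s}.
\end{equation}
Put $K_1=U(s_0)+2P(1+L_0)$. Then $\int_{s_0}^sU\le K_1+6Q(s)$. As $\nu\le3\|q\|+2U$,
\begin{equation}\label{eq:nu}
\int_{s_0}^s\nu\le2K_1+15Q(s).
\end{equation}

\emph{Sampling.} Fix $H\ge1$, an integer $k\ge1$, and $\tau\in[0,H]$. For $0\le j\le k$, set
\begin{gather*}
\tau_j=s_0+\tau+jH,\qquad\xi_j=z(\tau_j),\\
e_j=\sum_{l=j}^ke^{-(l-j)H}\nu(\tau_l).
\end{gather*}
Then $\sum_je_j\le2\sum_j\nu(\tau_j)$. Note that $D_\xi$ differs from $\sqrt2\|z-\xi\|$ by at most $\|q\|$. For $i<j\le l$, apply~\eqref{eq:dist} with $s=\tau_i$, $\bar s=\tau_j$, and $\xi=\xi_l$. Since $e^{\tau_j}\|S(\xi_l)\|=e^{-(l-j)H}\|v(\tau_l)\|$, its right side is at most
\[
\sqrt2\,\Delta_{il}+e_i+e_j-\|q(\tau_j)\|.
\]
Its left side is at least $\sqrt2\,\Delta_{jl}-\|q(\tau_j)\|$, so~\eqref{eq:sc} holds. For $j=l=i+1$, keep the integral on the left instead. The Cauchy--Schwarz inequality gives
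\[
\int_{\tau_i}^{\tau_{i+1}}\|q\|\le\sqrt H\Bigl(\Delta_{i,i+1}+\frac{e_i+e_{i+1}}2\Bigr).
\]

Let $\hat s=s_0+(k+1)H$. The part of $[s_0,\hat s]$ outside $[\tau_0,\tau_k]$ has measure $H$, so it contributes at most $\sqrt HB/2$ to $Q(\hat s)$. Summing over $i$ and applying Lemma~\ref{lem:geo}, we find
\[
Q(\hat s)\le(C_d+1)\sqrt H\Bigl(B+2\sum_{j=0}^k\nu(\tau_j)\Bigr).
\]
The average of the last sum over $\tau\in[0,H]$ is $H^{-1}\int_{s_0}^{\hat s}\nu$. By~\eqref{eq:nu},
\[
Q(\hat s)\le(C_d+1)\Bigl(\sqrt HB+\frac{4K_1+30Q(\hat s)}{\sqrt H}\Bigr).
\]
Choose $\sqrt H=60(C_d+1)$, absorb the term in $Q(\hat s)$, and let $k\to\infty$. This gives
\[
Q(\infty)\le120(C_d+1)^2B+K_1.
\]

\emph{Conclusion.} Define
\[
\Psi(s)=2e^{s_0}U(s_0)+2\int_{s_0}^se^\tau\rho(\tau)\,d\tau.
\]
It is nondecreasing, and~\eqref{eq:speed} gives $\|z'\|\le2U\le e^{-s}\Psi$. By Fubini's theorem, $\int_{s_0}^\infty e^{-s}\Psi\le2K_1+12Q(\infty)$, while $\int_{s_0}^\infty\|w'\|=2Q(\infty)$. This provides $K$ and shows that $z$ converges. By~\eqref{eq:nu}, $e^s\|S(z(s))\|$ is integrable, so the limit is a zero of $S$.
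\end{proof}

\section{Proof of Proposition~\ref{prop:no}}
\label{app:no}

For $k\in\mathbb N$, let $\mathcal E_k$ be the set of $f\in\mathcal F$ for which $x_1^f$ is $k$-Lipschitz on $[0,T)$. It is closed by regularity. Since $\mathcal F$ is completely metrizable, Baire's theorem reduces the claim to showing that each $\mathcal E_k$ has empty interior.

Otherwise, its interior contains some $f_0\in\mathcal F_0$. Choose disjoint nondegenerate closed intervals $I_1,I_2\subset[-1,1]$ on which $f_0$ vanishes, and $\psi_j\in\mathcal F_0$ with zero set exactly $I_j$. For small $\alpha>0$, the function $f=(1-\alpha)f_0+\alpha\psi_j$ belongs to $\mathcal E_k$ and has zero set $I_j$. Convergence at $T$ then implies $\operatorname{dist}(x_1^f(t),I_j)\le k(T-t)$. Letting $\alpha\to0$ at fixed $t$ gives
\[
\operatorname{dist}(x_1^{f_0}(t),I_j)\le k(T-t),\qquad j=1,2.
\]
For $t$ near $T$, this contradicts $\operatorname{dist}(I_1,I_2)>0$.\hfill$\blacksquare$

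\end{document}
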